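# Polynomial-time supermodular maximization on the majorization lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many entropies are supermodular on the majorization lattice, but this lattice is not distributive, so the classical algorithms for supermodular maximization do not apply to it. We show that supermodularity nevertheless suffices for efficient global optimization. Consider any supermodular function of $d$-point distributions that is Hölder continuous, with fixed exponent and constant $L$. We give a randomized algorithm that maximizes it up to an expected error $\varepsilon$, using a number of function evaluations and real arithmetic operations polynomial in $d$ and $L/\varepsilon$. No concavity, monotonicity or differentiability is required. The proof uses two structural results: a local characterization of smooth supermodular functions, and the fact that averaging along only two directions regularizes every bounded Borel supermodular function. For the lattice of partitions of an integer $m$, we show that $O(m^5/\varepsilon^2)$ evaluations suffice for any supermodular function with values in $[0,1]$. This last result bounds the number of evaluations only, not the running time.

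**Index Terms.** Majorization lattice, supermodularity, global optimization, Rényi entropy, entanglement transformations, dominance order.

## I. Introduction

Majorization compares probability distributions according to how concentrated they are [1]. It underlies many entropic inequalities, and it determines which bipartite pure states can be converted into one another by local operations and classical communication (LOCC) [2]. Sorted distributions form a lattice under majorization [3], on which Cicalese and Vaccaro proved the Shannon entropy to be supermodular [4]. Stévins, Jabbour, Deside and Cerf [5] recently traced this property to a majorization relation between direct sums. They deduced it for all sums of concave functions and for the Rényi entropies of order $\alpha>1$. Related results appear in Refs. [6], [7], and the equality cases are examined in Ref. [8].

The prospect raised in the conclusion of Ref. [5] is that of supermodular optimization on the majorization lattice. The existing algorithms, however, concern other lattices. Supermodular maximization is polynomial on finite distributive lattices, presented as families of sets [9], [10], and efficient approximation algorithms exist on products of intervals [11], [12]. Beyond distributivity, algorithms are known for powers of certain fixed finite lattices, such as the pentagon [13] and the diamonds [14], [15]. Explicit sums of bounded-arity terms can be handled over any fixed finite lattice [16]. For $d\ge4$, the majorization lattice is not even modular, and its grid points are not closed under joins. To our knowledge, no general algorithm with polynomial dependence on $d$ was known for it.

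In this paper, we give such an algorithm. We borrow two ideas from the distributive theory. The first is Edmonds' bound of a function by its increments along a chain [17], a version of which is known for convex geometries [18]. The second is online gradient descent [19], as applied to submodular functions in Ref. [20]. The new ingredient is a sign condition. The join exceeds the pointwise maximum of two Lorenz curves only where it has two equal consecutive probabilities, and at such places supermodularity forces a partial derivative to be nonnegative. The errors caused by non-distributivity therefore all have a harmless sign.

**Layout of the paper and summary of the results:** Section II fixes the notation. In Section III, we characterize the smooth supermodular functions (Theorem 1) and show that the sign condition holds for every bounded Borel supermodular function after a two-dimensional averaging (Theorem 2). Section IV contains our main result, the polynomial-time algorithm (Theorem 3). We apply it to Hölder continuous objectives under majorization constraints (Corollary 1) and to the choice of an entangled state (Corollary 2). In Section V, a different argument bounds the number of evaluations on a class of finite lattices (Theorem 4) that includes the integer partitions (Corollary 3). Section VI lists open questions.

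## II. Preliminaries

Let $\mathcal P_d^\downarrow$ be the set of probability vectors $p_1\ge\dots\ge p_d$. We assume $d\ge4$, since a grid search handles smaller dimensions, and we write $n=d-1$. We identify $p$ with its cumulative sums $x_k=p_1+\dots+p_k$, for $1\le k\le n$, with the conventions $x_0=0$ and $x_d=x_{d+1}=1$. Setting
$$\kappa_k(x)=2x_k-x_{k-1}-x_{k+1}=p_k-p_{k+1},$$
the set $\mathcal P_d^\downarrow$ becomes the simplex
$$\mathcal L=\{x\in\mathbb R^n:\ \kappa_k(x)\ge0\text{ for }1\le k\le d\},$$
and the majorization relation $\prec$ becomes the coordinatewise order. If $x,x'$ correspond to $p,p'$, then
$$\|x-x'\|_\infty\le\|p-p'\|_1\le 2d\|x-x'\|_\infty .$$

We call the indices $2\le k\le n-1$ *inner*, and the indices $1,n,d$ *outer*. The facet $W_k=\{x\in\mathcal L:\kappa_k(x)=0\}$ is the $k$th *wall*. Moving $x$ by $t$ in the sup norm changes each $\kappa_k$ by at most $4t$. We write $e_k$ for the standard basis vectors of $\mathbb R^n$, and $\partial_k=\partial/\partial x_k$.

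The meet $x\wedge y$ is the coordinatewise minimum. The join $x\vee y$ is the least concave sequence above the coordinatewise maximum [4]. We use three elementary facts.

* **(P1)** Let $v$ be the least concave sequence above a finite set of points. If $\kappa_k(v)>0$ at an index $k$ that is not an end of the range, then $(k,v_k)$ is one of these points. Otherwise $v_k$ could be lowered.
* **(P2)** We have $(x\vee y)_k=\max(x_k,y_k)$ for $k=1$ and $k=n$. Indeed, with $a=\max(x_1,y_1)$ and $b=\max(x_n,y_n)$, the sequences $\min(1,ka)$ and $1-(d-k)(1-b)$ are upper bounds of $x$ and $y$ in $\mathcal L$.
* **(P3)** If $x\in\mathcal L$ and $t\ge0$, then $(\min(1,x_k+t))_{k=1}^n\in\mathcal L$.

**Definition 1 (Supermodularity).** A real function $F$ on a lattice is *supermodular* if, for all $x,y$,
$$F(x)+F(y)\le F(x\wedge y)+F(x\vee y).$$
It is *modular* if equality always holds.

Note that a function $A$ is supermodular whenever one of the identities
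$$A(x\wedge y)=\min\{A(x),A(y)\}\qquad\text{or}\qquad A(x\vee y)=\min\{A(x),A(y)\}\tag{1}$$
holds for all $x,y$. Such a function is monotone, so its value at the other lattice operation is at least $\max\{A(x),A(y)\}$.

Our algorithm relies on two special cases of Definition 1.

**Lemma 1.** *Let $F$ be supermodular on $\mathcal L$, and let $h>0$. The following hold whenever all the points involved belong to $\mathcal L$.*

*(a) If $x\le x'$ and $x_k=x'_k$, then $F(x+he_k)-F(x)\le F(x'+he_k)-F(x')$.*

*(b) Let $k$ be inner and $x\in W_k$. Then $F(x^-)+F(x^+)\le F(x^\wedge)+F(x^\vee)$, where*
$$\begin{aligned}x^-&=x+h(3e_{k-1}+2e_k),& x^\wedge&=x+2he_k,\\ x^+&=x+h(2e_k+3e_{k+1}),& x^\vee&=x+3h(e_{k-1}+e_k+e_{k+1}).\end{aligned}$$

*Proof.* In (a), the meet and join of $x+he_k$ and $x'$ are $x$ and $x'+he_k$. In (b), clearly $x^-\wedge x^+=x^\wedge$. Any concave upper bound $v$ of $x^-$ and $x^+$ satisfies $v_k\ge(v_{k-1}+v_{k+1})/2\ge x_k+3h$, so $x^-\vee x^+=x^\vee$. ∎

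If $x$ lies on no other wall and $h$ is small, the four points in (b) form a pentagon together with $x^++he_k$. This shows that $\mathcal L$ is not modular.

Throughout, an algorithm has access to $F$ only by evaluating it at points of its choice. An evaluation, an arithmetic operation or comparison on real numbers, and the draw of a uniform random number each count as one *operation*.

## III. Local structure of supermodular functions on the lattice

On a product of intervals, a smooth function is supermodular exactly when its mixed partial derivatives are nonnegative [21]. On the majorization lattice, one boundary condition must be added.

**Theorem 1.** *Let $F$ be twice continuously differentiable on a neighborhood of $\mathcal L$. Then $F$ is supermodular on the majorization lattice if and only if*

*(i) $\partial_j\partial_kF\ge0$ on $\mathcal L$ for all $j\ne k$, and*

*(ii) $\partial_kF\ge0$ on $W_k$ for every inner index $k$.*

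*Proof.* Suppose that $F$ is supermodular. Lemma 1(a) gives (i) in the interior of $\mathcal L$. At a point $x$ lying on $W_k$ and on no other wall, Lemma 1(b) gives
$$0\le F(x^\wedge)+F(x^\vee)-F(x^-)-F(x^+)=h\,\partial_kF(x)+o(h).\tag{2}$$
Both conditions then extend by continuity.

Conversely, assume (i) and (ii), and fix $x,y\in\mathcal L$. For $0\le t\le1$, define
$$v(t)=y\vee\big((1-t)(x\wedge y)+tx\big),\qquad u(t)=x\wedge v(t).$$
These paths are nondecreasing. They are also Lipschitz, since taking the least concave majorant does not increase sup-norm distances. The path $v$ runs from $y$ to $x\vee y$, and $u$ runs from $x\wedge y$ to $x$. Fix an index $k$ and a time at which both paths are differentiable. There are two cases.

1. If $v_k<x_k$, then $u_k=v_k$ and $\dot u_k=\dot v_k\ge0$. Since $u\le v$, condition (i) gives $\partial_kF(u)\le\partial_kF(v)$.
2. If $v_k\ge x_k$, then $\dot u_k=0$. If moreover $\dot v_k>0$, then $v_k(t')>\max(x_k,y_k)$ for all $t'>t$. By (P2), $k$ is inner, and by (P1), $v(t')\in W_k$. Hence $v(t)\in W_k$, and (ii) gives $\partial_kF(v)\ge0$.

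In both cases, $\partial_kF(u)\dot u_k\le\partial_kF(v)\dot v_k$. Summing over $k$ and integrating gives $F(x)-F(x\wedge y)\le F(x\vee y)-F(y)$. ∎

For a smooth sum-concave function $F=\sum_i\varphi(p_i)$, we have $\partial_kF=\varphi'(p_k)-\varphi'(p_{k+1})$, so (ii) holds with equality. The class described by Theorem 1 is much larger. It contains, for instance, $\sum_kg_k(x_k)$ for arbitrary smooth nondecreasing $g_k$.

Without smoothness, condition (ii) can fail. The function $-\sum_i(p_i-\tau)_+$ is supermodular by Ref. [5], yet raising $x_k$ decreases it at unit rate when $p_k=p_{k+1}=\tau$. Ordinary smoothing does not help, because a general translation does not preserve the walls. The translations that preserve all the inner walls are spanned by only two vectors,
$$\mathbf 1=(1,\dots,1),\qquad \rho=(1,2,\dots,n)/d.$$
The next theorem shows that averaging along these two regularizes $F$ in every direction.

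Let $\mathcal L_\gamma$ be the set of $x\in\mathcal L$ with $\kappa_k(x)>\gamma$ for the three outer indices, and let $\mathcal L_\gamma^\circ$ be its interior. Given $\eta>0$, we set
$$\gamma=10d\eta,\qquad K=17d^3/\eta^2,\qquad \xi=(s+s')\mathbf 1+t\rho,\tag{3}$$
where $s,s',t$ are independent and uniform on $[0,\eta]$. Note that $\|\xi\|_\infty\le3\eta$, and that $x+\xi\in\mathcal L$ for all $x\in\mathcal L_\gamma$.

**Theorem 2.** *Let $F:\mathcal L\to[0,1]$ be Borel and supermodular, and let $G(x)=\mathbb E F(x+\xi)$ for $x\in\mathcal L_\gamma$. Then $G$ is differentiable on $\mathcal L_\gamma^\circ$, and each $\partial_kG$ is $K$-Lipschitz there for the sup norm. Moreover, for every inner index $k$,*
$$\partial_kG(x)\ge-K\|x-v\|_\infty\qquad\text{for all }x\in\mathcal L_\gamma^\circ,\ v\in W_k\cap\mathcal L_\gamma.\tag{4}$$

*Proof.* We treat in turn the first derivatives, the second derivatives and the walls.

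*Step 1.* Define $F_1(x)=\eta^{-1}\int_0^\eta F(x+s\mathbf 1)\,ds$ on $\mathcal L_{8d\eta}$. We claim that, if $x$ and $x+he_k$ lie in this set and $0<h\le\eta$, then
$$F_1(x+he_k)-F_1(x)\ge-h/\eta.\tag{5}$$
Put $x'_j=x_j-2\eta(|j-k|-1)_+$ for $1\le j\le n$. For $0\le s\le2\eta$, the sequence $x'+se_k-x$ is concave on $\{1,\dots,n\}$, because its slopes follow the pattern $2\eta,\dots,2\eta,s,-s,-2\eta,\dots,-2\eta$. Its sup norm is at most $2d\eta$. Therefore $x'+se_k\in\mathcal L$, and we may define $\phi(s)=F(x'+se_k)$.

For $0\le s\le\eta$, the point $x'+se_k$ lies below $x+s\mathbf 1$ and has the same $k$th coordinate. By Lemma 1(a),
$$F(x+s\mathbf 1+he_k)-F(x+s\mathbf 1)\ge\phi(s+h)-\phi(s).$$
The integral of the right-hand side over $[0,\eta]$ is $\int_\eta^{\eta+h}\phi-\int_0^h\phi\ge-h$. This proves Eq. (5).

The definition of $F_1$ also gives $F_1(x+h\mathbf 1)-F_1(x)\le h/\eta$. For $x$ interior and $h$ small, we can go from $x$ to $x+h\mathbf 1$ one coordinate at a time, starting with coordinate $k$. Applying Eq. (5) to the other $n-1$ steps shows that the first increment is at most $nh/\eta$. Thus $F_1$ is locally Lipschitz on $\mathcal L^\circ_{8d\eta}$, with $|\partial_kF_1|\le d/\eta$ almost everywhere.

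*Step 2.* We have $G(x)=\mathbb EF_1(x+s'\mathbf 1+t\rho)$, and the argument of $F_1$ lies in $\mathcal L^\circ_{8d\eta}$ when $x\in\mathcal L_\gamma^\circ$. The derivative of $G$ in the direction $\mathbf 1$ is
$$\partial_{\mathbf 1}G(x)=\eta^{-1}\,\mathbb E\big[F_1(x+\eta\mathbf 1+t\rho)-F_1(x+t\rho)\big],$$
and a similar formula holds in the direction $\rho$. Write $G_{ij}=\partial_i\partial_jG$. In the sense of distributions on $\mathcal L_\gamma^\circ$, Step 1 and Lemma 1(a) give
$$\Big|\sum_jG_{ij}\Big|\le\frac{2d}{\eta^2},\qquad\Big|\sum_j jG_{ij}\Big|\le\frac{2d^2}{\eta^2},\qquad G_{ij}\ge0\quad(i\ne j).\tag{6}$$
These inequalities are preserved by local mollification, so we may estimate the $G_{ij}$ as if $G$ were smooth. Since $G_{ij}=G_{ji}$, for every $k$ we have
$$\sum_{i\le k<j}(j-i)G_{ij}=\sum_{i\le k}\sum_{j=1}^n(j-i)G_{ij}\le\frac{4d^3}{\eta^2}.\tag{7}$$
All terms on the left are nonnegative. Using Eq. (7) for $k$ and for $k-1$, we obtain $\sum_{j\ne k}G_{kj}\le8d^3/\eta^2$. The first bound in Eq. (6) then controls $G_{kk}$, and we get $\sum_j|G_{kj}|\le K$. This bound does not depend on the mollification. As $\mathcal L_\gamma^\circ$ is convex, the first assertion follows.

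*Step 3.* The restriction of $G$ to $\mathcal L_\gamma^\circ$ extends continuously to $\mathcal L_\gamma$, together with its gradient. Call the extension $\bar G$. Let $x\in W_k\cap\mathcal L_\gamma$ lie on no other wall, and take $h$ small. Since $x+\xi\in W_k$, we may average Lemma 1(b) to obtain
$$G(x^-)+G(x^+)\le G(x^\wedge)+G(x^\vee).$$
The points $x^-,x^+,x^\wedge$ are interior, so $G=\bar G$ there. For small $h'>0$, the point $x^\vee+h'e_k$ is also interior, and Eq. (5) gives $G(x^\vee)\le G(x^\vee+h'e_k)+h'/\eta$. Hence $G(x^\vee)\le\bar G(x^\vee)$.

The expansion (2) therefore applies to $\bar G$, and yields $\partial_k\bar G(x)\ge0$. By continuity, this holds on all of $W_k\cap\mathcal L_\gamma$. Eq. (4) now follows from the Lipschitz bound. ∎

## IV. Maximization in polynomial time

A discontinuous function may have an isolated peak that no algorithm can locate. For general $F$, we therefore compare with the best value that survives a perturbation of size $\delta$, namely
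$$F_\delta^*=\sup_{p\in\mathcal P_d^\downarrow}\ \inf\{F(q):q\in\mathcal P_d^\downarrow,\ \|q-p\|_1\le\delta\}.$$
For continuous $F$, this tends to $\max F$ as $\delta\to0$.

**Theorem 3.** *There is a randomized algorithm which, given $\varepsilon,\delta\in(0,1)$ and access to a Borel supermodular function $F:\mathcal P_d^\downarrow\to[0,1]$, returns $\hat p\in\mathcal P_d^\downarrow$ such that*
$$\mathbb EF(\hat p)\ge F^*_\delta-\varepsilon.$$
*Its number of operations is polynomial in $d$, $1/\varepsilon$ and $1/\delta$.*

We first construct the chains along which $F$ is evaluated. Choose
$$\eta=\frac1{\lceil100d^3/\delta\rceil},\qquad h=\frac{\eta}{\lceil34d^6/(\varepsilon\eta)\rceil},$$
and take $\gamma,K,\xi,G$ as in Section III. Then $\eta\mathbb Z\subset h\mathbb Z$, and
$$d^2h\le\eta,\qquad Kd^3h\le\varepsilon/2.\tag{8}$$

**Slices.** For $a,b\in\eta\mathbb Z\cap[0,1]$, let $\mathcal M$ be the set of $x\in\mathcal L$ with $x_1=a$, $x_n=b$, and $\kappa_k(x)\ge2\gamma$ for the outer indices. We call $\mathcal M$ a *slice*. Let $\underline x$ be the affine sequence from $(1,a)$ to $(n,b)$. The slice is nonempty exactly when it contains $\underline x$. In that case, it consists of the concave sequences on $\{1,\dots,n\}$ lying between $\underline x$ and the concave sequence
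$$\overline x_k=\min\{a+(k-1)(a-2\gamma),\ b-(n-k)(1-b+2\gamma)\}.$$

Let $\lfloor x\rfloor$ denote coordinatewise rounding down to $h\mathbb Z$. Rounding can destroy concavity, which we restore by adding the vector $w_k=3h(k-1)(n-k)$. Specifically, if $v\in\mathcal M$ and $v-2h\mathbf 1\le c\le v$, then
$$\|c+w-v\|_\infty\le d^2h\qquad\text{and}\qquad c+w\in\mathcal L_\gamma^\circ.\tag{9}$$
Indeed, $\kappa_k(c+w)\ge-4h+6h>0$ for inner $k$, and $\kappa_k(c+w)\ge2\gamma-4d^2h>\gamma$ for outer $k$.

**Chains.** Fix a nonempty slice, and consider the set of grid points
$$E=\{(k,t):k\text{ inner},\ t\in h\mathbb Z,\ \underline x_k<t\le\overline x_k\}.$$
Its size $N$ is at most $d/h$. We call $k$ the *column* of the point $(k,t)$, and we write $E(x)=\{(k,t)\in E:t\le x_k\}$. Let $Z$ be the convex set of vectors $z\in[0,1]^E$ that are nonincreasing in $t$ within each column.

Given $z\in Z$, list the points of $E$ as $\sigma_1,\dots,\sigma_N$ by nonincreasing value of $z$, breaking ties by increasing $t$. Let $v^j$ be the least concave sequence on $\{1,\dots,n\}$ above $\underline x$ and the points $\sigma_1,\dots,\sigma_j$. Then $v^j\in\mathcal M$.

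If $\sigma_j=(k,t)$, then either $t-h\le\underline x_k$ or the point $(k,t-h)$ was listed earlier. Thus $v^{j-1}+h\mathbf 1$ passes on or above $\sigma_j$, and
$$v^{j-1}\le v^j\le v^{j-1}+h\mathbf 1.$$
It follows that the *blocks* $B_j=E(v^j)\setminus E(v^{j-1})$ partition $E$, and that each block has at most one point per column.

Start from $c^0=\lfloor\underline x\rfloor$ and go through $B_1,\dots,B_N$, in any order within each block. On reaching a point $(k,t)$, raise coordinate $k$ from $t-h$ to $t$. This produces the *chain of $z$*,
$$c^0\le c^1\le\dots\le c^N=\lfloor\overline x\rfloor.$$
The steps of the block $B_j$ stay between $\lfloor v^{j-1}\rfloor$ and $\lfloor v^j\rfloor$. Hence Eq. (9) applies along them with $v=v^j$.

Finally, draw $\xi$ and put $\Phi(x)=F(x+w+\xi)$. Let $Y_0=\Phi(c^0)$, and let $Y_\sigma$ be the increment of $\Phi$ at the step associated with $\sigma\in E$. Computing $Y_0$ and the vector $Y\in[-1,1]^E$ takes $N+1$ evaluations.

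**Lemma 2.** *For every $z\in Z$, the following hold.*

*(a) For every value of $\xi$ and every $x\in\mathcal M\cap h\mathbb Z^n$,*
$$\Phi(x)\le Y_0+\sum_{\sigma\in E(x)}Y_\sigma.$$

*(b) On average over $\xi$,*
$$\mathbb E\big[Y_0+\langle Y,z\rangle\big]\le\mathbb E\max_i\Phi(c^i)+\varepsilon/2.$$

*Proof.* (a) Let $u^i$ be the coordinatewise minimum of $x$ and $c^i$, so that $u^0=c^0$ and $u^N=x$. The point $u^i+w+\xi$ belongs to $\mathcal L$, being the meet of $x+w+\xi$ and $c^i+w+\xi$.

Suppose that step $i$ is associated with $\sigma=(k,t)$. If $t>x_k$, then $x_k\le t-h$, and $u^i=u^{i-1}$. If $t\le x_k$, then $u^i=u^{i-1}+he_k$, and $u^{i-1}$ lies below $c^{i-1}$ with the same $k$th coordinate. In this case, Lemma 1(a) gives $\Phi(u^i)-\Phi(u^{i-1})\le Y_\sigma$. Summing over $i$ proves (a).

(b) Define $\bar z_\sigma=z_{\sigma_j}$ for $\sigma\in B_j$. A point of $B_j$ is not among $\sigma_1,\dots,\sigma_{j-1}$, so $\bar z\ge z$. The values of $\bar z$ lie in $[0,1]$ and are nonincreasing along the chain. By summation by parts, $Y_0+\langle Y,\bar z\rangle$ is then a convex combination of the numbers $\Phi(c^i)$. Therefore
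$$Y_0+\langle Y,z\rangle\le\max_i\Phi(c^i)-\sum_{\sigma\in E}(\bar z_\sigma-z_\sigma)Y_\sigma.\tag{10}$$

A point $\sigma=(k,t)\in B_j$ can contribute to the last sum only if $\sigma\ne\sigma_j$. We claim that $v^j\in W_k$ in that case. Suppose otherwise. By (P1), $(k,v^j_k)$ is one of the points defining $v^j$. Since $v^j_k>v^{j-1}_k$, it must be $\sigma_j$, and it belongs to $B_j$. The block $B_j$ then has two points in column $k$, which is impossible.

Now $\mathbb EY_\sigma$ is the integral of $\partial_kG(\,\cdot+w)$ over a step of length $h$. Eqs. (4) and (9) thus give $\mathbb EY_\sigma\ge-Kd^2h^2$ for every contributing point. Since $0\le\bar z_\sigma-z_\sigma\le1$, the last term of Eq. (10), including its minus sign, has expectation at most $NKd^2h^2$. This is at most $\varepsilon/2$ by Eq. (8). ∎

*Proof of Theorem 3.* Let $R=\lceil2d/(h\varepsilon)\rceil^2$. For each nonempty slice, the algorithm starts from $z^1=0$ and performs the following steps for $r=1,\dots,R$.

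1. Construct the chain of $z^r$.
2. Draw a fresh $\xi^r$, and compute $Y^r_0$ and $Y^r$.
3. Let $z^{r+1}$ be the Euclidean projection of $z^r+Y^r/\sqrt R$ onto $Z$.

It returns the best of all the points at which $F$ was evaluated.

There are at most $(1+1/\eta)^2$ slices. A chain requires one sort and $N$ concave hulls. The projection is an isotonic regression in each column, followed by clipping to $[0,1]$. The total number of operations is therefore polynomial.

To prove the guarantee, fix $p\in\mathcal P_d^\downarrow$ and define
$$p'_k=\Big(1-\frac\delta4\Big)p_k+\frac\delta4\cdot\frac{2(d+1-k)}{d(d+1)}.$$
Then $\|p'-p\|_1\le\delta/2$, and every $\kappa_k$ is at least $\delta/(4d^2)\ge25d\eta$ at $p'$. Round the cumulative sums of $p'$ down to $\eta\mathbb Z$, and call the result $x^*$. All $\kappa_k(x^*)$ are at least $2\gamma$, so $x^*$ is a grid point of one of the slices.

The point $x^*+w+\xi$ is within $5\eta$ of the cumulative sums of $p'$. The corresponding distribution is thus within $\ell_1$ distance $10d\eta+\delta/2\le\delta$ of $p$, and
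$$G(x^*+w)\ge\inf\{F(q):\|q-p\|_1\le\delta\}.\tag{11}$$

Consider the run on the slice containing $x^*$, and let $z^*\in Z$ be the indicator vector of $E(x^*)$. Projection does not increase the distance to $z^*$, so
$$\|z^{r+1}-z^*\|_2^2\le\|z^r-z^*\|_2^2-\frac2{\sqrt R}\langle Y^r,z^*-z^r\rangle+\frac NR.$$
Summing over $r$ and using $\|z^1-z^*\|_2^2\le N$, we obtain
$$\frac1R\sum_r\langle Y^r,z^*-z^r\rangle\le \frac N{\sqrt R}\le\frac\varepsilon2.$$
Together with Lemma 2(a), this gives
$$\frac1R\sum_rF(x^*+w+\xi^r)\le\frac1R\sum_r\big(Y_0^r+\langle Y^r,z^r\rangle\big)+\frac\varepsilon2.$$
Since $\xi^r$ is independent of $z^r$, Lemma 2(b) applies conditionally on $z^r$. Taking expectations, we find $G(x^*+w)\le\mathbb EF(\hat p)+\varepsilon$. The theorem follows from Eq. (11) by taking the supremum over $p$. ∎

The guarantee can also be obtained with high probability. Since $F\le1$, one run achieves $F^*_\delta-2\varepsilon$ with probability at least $\varepsilon$. The best of $\lceil\varepsilon^{-1}\ln(1/\beta)\rceil$ independent runs does so with probability at least $1-\beta$.

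For Hölder continuous functions, we reach the true maximum and can also impose majorization constraints. The unconstrained problem is the case where $r$ is uniform and $s=(1,0,\dots,0)$.

**Corollary 1.** *Fix $\theta\in(0,1]$. Let $F$ be supermodular on $\mathcal P_d^\downarrow$ and satisfy $|F(p)-F(q)|\le L\|p-q\|_1^\theta$. Given $L$, distributions $r\prec s$ and $0<\varepsilon\le L$, a randomized algorithm returns $\hat p$ such that $r\prec\hat p\prec s$ and*
$$\mathbb EF(\hat p)\ge\max_{r\prec p\prec s}F(p)-\varepsilon,$$
*in a number of operations polynomial in $d$ and $L/\varepsilon$.*

*Proof.* Let $u$ and $v$ be the cumulative sums of $r$ and $s$, and define
$$\Delta^-(x)=\max_k(u_k-x_k)_+,\qquad\Delta^+(x)=\max_k(x_k-v_k)_+.$$
The function $-(\Delta^-)^\theta$ satisfies the first identity in Eq. (1). By (P3), $-(\Delta^+)^\theta$ satisfies the second. Hence
$$\tilde F=F-2dL\big((\Delta^-)^\theta+(\Delta^+)^\theta\big)$$
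is supermodular. It equals $F$ on the feasible set, and it is Hölder continuous with constant $L'=5dL$.

For any $x$, the point $x'=(x\vee u)\wedge v$ is feasible. By (P3), it satisfies $x-\Delta^+(x)\mathbf 1\le x'\le x+\Delta^-(x)\mathbf 1$, so $F(x')\ge\tilde F(x)$.

The values of $\tilde F$ lie within $2L'$ of any one of them, so one evaluation lets us rescale $\tilde F$ into $[0,1]$. Apply Theorem 3 with accuracy $\varepsilon/(8L')$ and $\delta=(\varepsilon/(2L'))^{1/\theta}$, and replace its output $x$ by $x'$. ∎

The dependence on $L/\varepsilon$ cannot be made logarithmic. By (P2), every function of $p_1$ alone is modular. Locating a peak of height $4\varepsilon$ and slope $L$ in such a function requires $\Omega(L/\varepsilon)$ evaluations.

As an application, consider the choice of an entangled state that should be easy to prepare from given sources, useful for producing given targets, and highly entangled. By Vidal's theorem [22], the optimal probability of LOCC conversion between pure states with Schmidt vectors $p$ and $q$ is
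$$P(p\to q)=\min_{1\le k\le d}\frac{p_k+\dots+p_d}{q_k+\dots+q_d},$$
where ratios with zero denominator are omitted. Let $H_\alpha$ denote the Rényi entropy, with $H_1$ the Shannon entropy.

**Corollary 2.** *Fix $\alpha\ge1$. Let $r^1,\dots,r^M$ and $q^1,\dots,q^M$ be Schmidt vectors with all entries at least $\lambda>0$, and let $a_i,b_i,c\in[0,1]$. The function*
$$F(p)=\sum_ia_iP(r^i\to p)+\sum_ib_iP(p\to q^i)+cH_\alpha(p)$$
*can be maximized over any majorization interval, up to an expected error $\varepsilon$, in a number of operations polynomial in $d$, $M$, $1/\lambda$ and $1/\varepsilon$.*

*Proof.* The tail sums of a meet are the maxima of the tail sums, so $P(r^i\to\cdot)$ satisfies the first identity in Eq. (1). For $t\in[0,1]$, we have $P(p\to q^i)\ge t$ if and only if $p\prec tq^i+(1-t)(1,0,\dots,0)$. Hence $P(\cdot\to q^i)$ satisfies the second identity. Both functions are $(1/\lambda)$-Lipschitz.

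The entropy $H_\alpha$ is supermodular [4], [5]. For $\alpha>1$, it is Lipschitz with constant $O_\alpha(d)$, because $\|p\|_\alpha\ge1/d$. For $\alpha=1$, it is Hölder continuous with exponent $1/2$ and constant $O(\sqrt d)$. Corollary 1 thus applies with $\theta=1/2$. ∎

In general, this objective is neither concave nor monotone under majorization.

## V. Supermodular maximization on integer partitions

The partitions of an integer $m$, ordered by majorization, form the *dominance lattice* [23]. Its meet is again the minimum of the cumulative sums. Its join must have integer entries, so it is not a sublattice of the rescaled continuous lattice, and Theorem 3 does not apply. We use the following property instead.

**Definition 2.** A finite lattice has the *two-homomorphism property* if each of its intervals with at least three elements admits two distinct lattice homomorphisms onto $\{0,1\}$.

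Such homomorphisms are modular functions on the interval, equal to $0$ at its bottom and to $1$ at its top.

**Theorem 4.** *Let $\Lambda$ be a finite lattice with the two-homomorphism property, whose longest chain has $D\ge1$ steps, and let $\varepsilon\in(0,1)$. There is a randomized algorithm which, for every supermodular $F:\Lambda\to[0,1]$, makes $O(D^3\varepsilon^{-2}\log|\Lambda|)$ evaluations and returns $\hat x$ with $\mathbb EF(\hat x)\ge\max F-\varepsilon$.*

No polynomial bound is claimed for the computation performed between evaluations.

For the proof, we recursively define a *splitting* $T$ of an interval $[a,b]$ with $a<b$, together with a linear operator $U_T$ on functions on that interval. A two-element interval has one splitting, for which $U_T$ is the identity. A splitting of a larger interval consists of an element $a<c<b$ and splittings $T'$ of $[a,c]$ and $T''$ of $[c,b]$. In that case,
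$$U_Tf(x)=U_{T'}f(x\wedge c)+U_{T''}f(x\vee c)-f(c).\tag{12}$$
By induction, $U_Tf\ge f$ if $f$ is supermodular, and $U_Tf=f$ if $f$ is modular. The elements used in $T$ form a maximal chain $a=c_0<\dots<c_\ell=b$. Another induction gives
$$U_Tf(x)=f(c_0)+\sum_{i=1}^\ell\tau_i(x)\big(f(c_i)-f(c_{i-1})\big),\tag{13}$$
with coefficients $\tau_i(x)\in\{0,1\}$ that do not depend on $f$. Thus $D+1$ evaluations of $f$ determine the whole function $U_Tf$.

**Lemma 3.** *Let $\Lambda$ be as in Theorem 4, and let $\pi$ be a probability distribution on $\Lambda$. There exist a random splitting $T$ of $\Lambda$ and a random element $X\in\Lambda$ such that, for every $f:\Lambda\to\mathbb R$,*
$$\mathbb E\sum_x\pi(x)U_Tf(x)=\mathbb Ef(X).\tag{14}$$

*Proof.* We first prove the following claim by induction on the size of an interval $I=[a,b]$. For every function $f$ on $I$, with maximum $V$, some random splitting of $I$ satisfies
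$$\mathbb EU_Tf(x)\le V\qquad\text{for all }x\in I.\tag{15}$$
This is trivial if $|I|=2$. Otherwise, let $\chi\ne\chi'$ be homomorphisms from $I$ onto $\{0,1\}$. There are three cases.

1. *The value $V$ is attained at some $a<c<b$.* Split at $c$, and use the induction hypothesis on both sides. Eq. (12) gives the bound $V+V-V$.

2. *The value $V$ is attained exactly at $a$ and $b$.* Let $g=\chi-\chi'$. This function is modular, vanishes at $a$ and $b$, and is not identically zero. Exchanging $\chi$ and $\chi'$ if necessary, we may assume that it takes a positive value.

   Let $t_+>0$ be the largest $t$ with $f+tg\le V$. Case 1 applies to $f+t_+g$, and gives a random splitting with $\mathbb EU_Tf\le V-t_+g$. If $g\ge0$, we are done. Otherwise, the same argument for $-g$ gives $t_->0$ and a random splitting with $\mathbb EU_Tf\le V+t_-g$. Mixing these two, with weights proportional to $t_-$ and $t_+$ respectively, gives Eq. (15).

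3. *The value $V$ is attained only at $a$, or only at $b$.* Add to $f$ the largest multiple of $\chi$, or respectively of $1-\chi$, that keeps it at most $V$. The new function falls under case 1 or case 2. Since the added function is modular and nonnegative, Eq. (15) for the new function implies Eq. (15) for $f$.

This proves the claim. Now consider two compact convex sets of linear functionals. The first is the convex hull of the functionals $f\mapsto\sum_x\pi(x)U_Tf(x)$, over all splittings $T$ of $\Lambda$. The second is the convex hull of the point evaluations. If they were disjoint, strict separation would give a function $f$ with $\sum_x\pi(x)U_Tf(x)>\max f$ for every $T$, contradicting Eq. (15). A common point of the two sets gives Eq. (14). ∎

*Proof of Theorem 4.* We use the exponential weights algorithm [24, Thm. 2.2]. Given successive payoff functions $g_1,\dots,g_R$ on $\Lambda$, with values in a fixed interval of length $B$, it chooses distributions $\pi_r$ that depend only on $g_1,\dots,g_{r-1}$ and satisfy
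$$\frac1R\sum_r\sum_x\pi_r(x)g_r(x)\ge\max_x\frac1R\sum_rg_r(x)-B\sqrt{\frac{\ln|\Lambda|}{2R}}.\tag{16}$$

In round $r$, apply Lemma 3 to $\pi_r$, which requires no further knowledge of $F$, and draw $T_r$ and $X_r$. Evaluate $F$ at $X_r$ and on the chain of $T_r$, and set $g_r=U_{T_r}F$. By Eq. (13), we may take $B=2D+1$.

Since $g_r\ge F$, the maximum in Eq. (16) is at least $\max F$. By Eq. (14), the left-hand side has expectation $\frac1R\sum_r\mathbb EF(X_r)$. It therefore suffices to take $R=\lceil B^2\varepsilon^{-2}\ln|\Lambda|\rceil$ and return the best $X_r$. Each round uses at most $D+2$ evaluations. ∎

**Corollary 3.** *A supermodular function with values in $[0,1]$ on the dominance lattice of partitions of $m$ can be maximized, up to an expected error $\varepsilon\in(0,1)$, with $O(m^5/\varepsilon^2)$ evaluations. If its values lie in $\{0,\dots,M\}$ instead, then $O(m^5M^2)$ evaluations find an exact maximizer with probability at least $2/3$.*

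*Proof.* We check the two-homomorphism property. Pad partitions with zeros, and write $S_j$ for their cumulative sums. Let $\mu\prec\lambda$ be distinct, and let $k<l$ be the first and last indices at which they differ. Then $\mu_k<\lambda_k$ and $\mu_l>\lambda_l$. On the interval $I=[\mu,\lambda]$, the sum $S_j$ is constant for each $j\le k-1$ and each $j\ge l$.

We claim that $S_k$ and $S_{l-1}$ are lattice homomorphisms from $I$ to $\mathbb Z$. They clearly preserve meets. Given $\nu,\nu'\in I$, the line through $(k-1,S_{k-1})$ with slope $\max(\nu_k,\nu'_k)$ lies above both cumulative sequences. Its minimum with $S(\lambda)$ is concave, nondecreasing and integer-valued, so it defines an upper bound of $\nu$ and $\nu'$ in $I$. Hence $S_k(\nu\vee\nu')=\max\{S_k(\nu),S_k(\nu')\}$. For $S_{l-1}$, use the line through $(l,S_l)$ with slope $\min(\nu_l,\nu'_l)$.

It follows that the indicator $\chi$ of $\{\nu_k>\mu_k\}$ and the indicator $\chi'$ of $\{\nu_l<\mu_l\}$ are homomorphisms from $I$ onto $\{0,1\}$. In particular, every interval with at least two elements has one such homomorphism. Suppose now that $|I|\ge3$.

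1. *Either $l=k+1$ or $\mu_k=\dots=\mu_l$.* Then $\chi$ vanishes only at $\mu$, so $I\setminus\{\mu\}$ is an interval with at least two elements. A homomorphism from that interval onto $\{0,1\}$, extended by $0$ at $\mu$, is a homomorphism on $I$ distinct from $\chi$.

2. *We have $l>k+1$, and $\mu_j>\mu_{j+1}$ for some $k\le j<l$.* If $j>k$, move one unit of $\mu$ from part $j$ to part $k$. The result is a partition, because $k=1$ or $\mu_{k-1}=\lambda_{k-1}\ge\lambda_k>\mu_k$. Its meet with $\lambda$ lies in $I$ and has $\chi=1$, $\chi'=0$. If $j=k$, move one unit from part $l$ to part $k+1$. The result is a partition, because $\mu_l>\lambda_l\ge\lambda_{l+1}=\mu_{l+1}$. Its meet with $\lambda$ lies in $I$ and has $\chi=0$, $\chi'=1$. In both situations, $\chi\ne\chi'$.

Theorem 4 therefore applies. We have $D=O(m^{3/2})$ by a theorem of Greene and Kleitman [25], and the number of partitions of $m$ is $e^{O(\sqrt m)}$. This gives the first assertion. For the second, apply the first to $F/M$ with $\varepsilon=1/(3M)$, and use Markov's inequality. ∎

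Theorem 4 also covers every finite join-semidistributive lattice, that is, every finite lattice in which $c\vee x=c\vee y$ implies $c\vee(x\wedge y)=c\vee x$. In an interval of such a lattice, each coatom $c$ gives a homomorphism, namely the indicator of $\{x\not\le c\}$. If there is only one coatom, a second homomorphism comes from the interval below it. Examples include the weak order on permutations and the Tamari lattices.

## VI. Conclusion

We have shown that the optimization schemes envisaged in Ref. [5] exist for every Hölder continuous supermodular function on the majorization lattice, with a cost that is polynomial for each fixed Hölder exponent. The join departs from the pointwise maximum only on the walls, and there the derivative of a supermodular function has, after averaging, the sign that the algorithm needs.

Two questions remain open. First, the polynomial in Theorem 3 has a high degree, which we have not tried to reduce. It would be useful to know how closely one can approach the bounds available on products of intervals [12]. Second, for integer partitions we have bounded only the number of evaluations, and our exact bound depends on the range of the function. We do not know whether this dependence can be removed, or whether the running time can be made polynomial as well.

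## References

[1] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[2] M. A. Nielsen, "Conditions for a class of entanglement transformations," *Phys. Rev. Lett.*, vol. 83, 1999.

[3] R. B. Bapat, "Majorization and singular values. III," *Linear Algebra Appl.*, vol. 145, 1991.

[4] F. Cicalese and U. Vaccaro, "Supermodularity and subadditivity properties of the entropy on the majorization lattice," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] A. Stévins, M. G. Jabbour, S. Deside, and N. J. Cerf, "Majorization precursors to supermodularity and subadditivity on the majorization lattice," arXiv:2605.30331, 2026.

[6] A. K. Yadav and Y. Y. Shkel, "Geometry of Rényi entropy on the majorization lattice," arXiv:2605.09655, 2026.

[7] R. Bruno and U. Vaccaro, "The Sharma-Mittal entropy is subadditive and supermodular on the majorization lattice," arXiv:2605.18600, 2026.

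[8] T. Hariharan, P. Krishnan, and A. Deshpande, "On measures of dissimilarity on the majorization simplex," arXiv:2610.16687, 2026.

[9] M. Grötschel, L. Lovász, and A. Schrijver, "The ellipsoid method and its consequences in combinatorial optimization," *Combinatorica*, vol. 1, 1981.

[10] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory Ser. B*, vol. 80, 2000.

[11] F. Bach, "Submodular functions: from discrete to continuous domains," *Math. Program.*, vol. 175, 2019.

[12] B. Axelrod, Y. P. Liu, and A. Sidford, "Near-optimal approximate discrete and continuous submodular function minimization," in *Proc. SODA*, 2020.

[13] A. Krokhin and B. Larose, "Maximizing supermodular functions on product lattices, with application to maximum constraint satisfaction," *SIAM J. Discrete Math.*, vol. 22, 2008.

[14] F. Kuivinen, "On the complexity of submodular function minimisation on diamonds," *Discrete Optim.*, vol. 8, 2011.

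[15] S. Fujishige, T. Király, K. Makino, K. Takazawa, and S. Tanigawa, "Minimizing submodular functions on diamonds via generalized fractional matroid matchings," *J. Combin. Theory Ser. B*, vol. 157, 2022.

[16] J. Thapper and S. Živný, "The power of linear programming for valued CSPs," in *Proc. FOCS*, 2012.

[17] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

[18] J. M. Bilbao, E. Lebrón, and N. Jiménez, "The core of games on convex geometries," *European J. Oper. Res.*, vol. 119, 1999.

[19] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[20] E. Hazan and S. Kale, "Online submodular minimization," *J. Mach. Learn. Res.*, vol. 13, 2012.

[21] D. M. Topkis, *Supermodularity and Complementarity*. Princeton Univ. Press, 1998.

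[22] G. Vidal, "Entanglement of pure states for a single copy," *Phys. Rev. Lett.*, vol. 83, 1999.

[23] T. Brylawski, "The lattice of integer partitions," *Discrete Math.*, vol. 6, 1973.

[24] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[25] C. Greene and D. J. Kleitman, "Longest chains in the lattice of integer partitions ordered by majorization," *European J. Combin.*, vol. 7, 1986.
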